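# On Closure under Model-based Evolution: Five Postulates Lead from DL-Lite$_{\mathcal R}$ to Second-Order Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a DL-Lite knowledge base (KB) evolves under a model-based semantics, the result is in general not a DL-Lite KB. Zheleznyakov, Kharlamov, Nutt, and Calvanese showed this for eight semantics and asked which minimal logics are closed under the local ones. We study this question for all KB languages that have conjunction and renaming, over a fixed countably infinite domain. We allow any operator that satisfies five postulates: success, stability, consistency, inertia, and locality. We prove that if a language contains DL-Lite$_{\mathcal R}$, the logic behind OWL 2 QL, and is closed under one such operator, then it expresses every second-order sentence, up to auxiliary names that are always empty. In particular, it is undecidable. Any four of the postulates are compatible with a closed language whose satisfiability problem is polynomial. We then determine the least closed extensions of DL-Lite with role inclusions: second-order logic for Winslett's semantics and the two local symbol-based ones, and first-order logic for Forbus's. Without role inclusions, the local symbol-based semantics have decidable least closed extensions, while the other two still have no decidable closed extension. Among the four global semantics, all but Satoh's admit a decidable closed extension of DL-Lite$_{\mathcal{FR}}$.

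## 1. Introduction

A knowledge base (KB) that is in use has to absorb new information, and the outcome of one change is the input to the next. One therefore wants a KB language to be *closed* under evolution: if the old KB $\mathcal K$ and the new knowledge $\mathcal N$ can be written in the language, then so can the result. Model-based approaches define the result as the set of models of $\mathcal N$ that are closest to the models of $\mathcal K$. *Local* approaches treat each model of $\mathcal K$ separately, and *global* ones compare all of them at once [3, 4].

Zheleznyakov et al. [1] organised these approaches into eight semantics for description logics (DLs) and showed that DL-Lite is closed under none of them. Their counterexamples rest on the absence of disjunction, which suggests that a moderately richer DL might be closed. They left open which minimal DLs are closed under local evolution. They also proposed to look for other ways of selecting the models of the result.

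We address both proposals together, by letting the language and the operator vary. Our contributions are the following.

- We state five postulates that mention no particular distance (Section 3). Every language that extends DL-Lite$_{\mathcal R}$ and is closed under an operator satisfying them defines all of second-order logic (Section 4). The same holds for $\mathcal{ELH}_\bot$, and for DL-Lite$_{\mathcal{FR}}$ on functional roles. So no decidable DL containing one of these logics is closed under any such operator.
- We show that each postulate is needed (Section 4.4).
- For DL-Lite with role inclusions, we determine the least closed extension under each of the four local semantics of [1]. Without role inclusions, we determine which of them admit a decidable closed extension, and we give the least closed extension in those cases (Section 5).
- We determine which global semantics admit a decidable closed extension of DL-Lite$_{\mathcal{FR}}$ (Section 6).

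As in [1], the domain is fixed and countably infinite, and closure lets both $\mathcal K$ and $\mathcal N$ range over the whole language. Our lower bounds do not concern the weaker requirement in which $\mathcal N$ may only be a set of facts. Languages are assumed to have conjunction and renaming, and expressive power is compared up to auxiliary names that are empty in all models.

**Structure of the Paper.** Sections 2 and 3 contain the definitions and the postulates. Section 4 treats arbitrary operators, and Sections 5 and 6 treat the local and global semantics. Section 7 reviews related work, and Section 8 concludes.

## 2. Preliminaries

We fix countably infinite sets of concept names, role names, and constants. A *name* is a concept or role name, and $c$ is a fixed constant. A *role* $R$ is a role name $P$ or its inverse $P^-$. A *basic concept* $B$ is a concept name, $\mathrm{dom}\,P$, or $\mathrm{ran}\,P$. The last two are usually written $\exists P$ and $\exists P^-$, but we need $\exists$ as a quantifier.

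A KB in DL-Lite$_{core}$ is a finite set of assertions $B_1\sqsubseteq B_2$, $B_1\sqsubseteq\neg B_2$, $B(a)$, and $P(a,b)$. An *ABox* contains only the last two kinds. We also use the following logics.

- DL-Lite$_{\mathcal F}$ adds assertions $(\mathsf{funct}\ R)$ to DL-Lite$_{core}$.
- DL-Lite$_{\mathcal R}$ adds $R_1\sqsubseteq R_2$ and $R_1\sqsubseteq\neg R_2$ to DL-Lite$_{core}$ [2].
- DL-Lite$_{\mathcal{FR}}$, the logic of [1], adds $R_1\sqsubseteq R_2$ to DL-Lite$_{\mathcal F}$, provided the name of $R_2$ occurs in no functionality assertion.
- $\mathcal{ELH}_\bot$ has atomic facts, inclusions between role names, and inclusions between concepts built from concept names, $\top$, $\bot$, $\sqcap$, and $\exists P.C$.

We write $\equiv$ for two inclusions. For a finite set $\tau$ of names, the KB $\mathrm{Emp}(\tau)$ says that all of them are empty. It consists of assertions $A\sqsubseteq\neg A$ and $\mathrm{dom}\,P\sqsubseteq\neg\mathrm{dom}\,P$.

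All interpretations have the same countably infinite domain $\Delta$. It contains the constants, and each constant denotes itself. We identify an interpretation with its set of true atoms and write $\ominus$ for symmetric difference. A member $\mathcal J$ of a set of interpretations is *nearest* to $\mathcal I$ if no member $\mathcal J'$ has $\mathcal I\ominus\mathcal J'\subsetneq\mathcal I\ominus\mathcal J$.

**The eight semantics.** The distance between $\mathcal I$ and $\mathcal J$ is the set of atoms ($y=a$) or of names ($y=s$) on which they differ. Distances are compared by inclusion ($z={\subseteq}$) or by cardinality ($z=\#$). In the latter case all infinite distances are equal.

- Under the local semantics $\mathbb L^y_z$, the *expansion* $\mathcal K\circ\mathcal N$ collects, for each $\mathcal I\models\mathcal K$, the models of $\mathcal N$ at minimal distance from $\mathcal I$.
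- Under the global semantics $\mathbb G^y_z$, it collects the second components of the pairs in $\mathrm{Mod}(\mathcal K)\times\mathrm{Mod}(\mathcal N)$ whose distance is minimal among all such pairs.

The semantics $\mathbb L^a_\subseteq$, $\mathbb L^a_\#$, $\mathbb G^a_\subseteq$, and $\mathbb G^a_\#$ go back to Winslett [4], Forbus [5], Satoh [6], and Dalal [7], respectively. *Contraction* is defined in [1] as $\mathrm{Mod}(\mathcal K)\cup\bigcup_{\alpha\in\mathcal N}\mathcal K\circ\neg\alpha$.

FO and SO denote first- and second-order logic with equality and constants, interpreted over $\Delta$. A binary relation is *one-to-one* if it and its inverse are functional. The next fact is folklore.

**Lemma 2.1.** *Every SO sentence is equivalent to one whose second-order quantifiers range only over sets and one-to-one relations.*

*Proof.* Quantify over an element and a one-to-one relation, and use Peano's axioms to make them the zero and successor of a copy of $\mathbb N$ with universe $\Delta$. Then $m+n=k$ holds iff some injective function $g$ has $g(0)=m$, $g(i+1)=g(i)+1$ for all $i$, and $g(n)=k$. For $m>0$, the equation $mn=k$ is expressed in the same way, with $g(0)=0$ and $g(i+1)=g(i)+m$. So tuples can be definably coded by elements, and relations by sets. ∎

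## 3. A Framework for Closure under Evolution

### 3.1. Logical Formalism

A *condition* is a set of interpretations in which membership depends on only finitely many names. We write conditions as formulas $\varphi(\bar S)$. The condition $\exists S\,\varphi$ holds if $\varphi$ can be made true by changing the extension of $S$.

A *language* $\mathcal L$ is a set of objects called KBs. Each KB $\mathcal K$ has a finite set $\mathrm{sig}(\mathcal K)$ of names and a condition $\mathrm{Mod}(\mathcal K)$ that depends only on these names. We require the family of all sets $\mathrm{Mod}(\mathcal K)$ to be closed under intersection and under bijective renaming of concept names and of role names. A language *extends* a DL if it contains the KBs of that DL with their usual signatures and models. Thus an extension of DL-Lite$_{\mathcal{FR}}$ can conjoin role inclusions and functionality assertions freely.

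A language is *decidable* if one can decide whether a given KB and a given ABox have a common model.

A condition $\varphi$ is *definable* in $\mathcal L$ if there are a KB $\mathcal K$ and a finite set $\tau$ of *scratch names*, on which $\varphi$ does not depend, such that
$$\mathrm{Mod}(\mathcal K)=\varphi\wedge\mathrm{Emp}(\tau).$$
Scratch names carry no information, so this notion involves no hidden quantification. They can be renamed to avoid any finite set of names. Hence definable conditions are closed under conjunction and renaming. Also, if $\varphi\wedge\mathrm{Emp}(\tau)$ is definable and $\varphi$ does not depend on $\tau$, then $\varphi$ is definable.

An *operator* maps a set $\mathcal M$ of interpretations and a KB $\mathcal N\in\mathcal L$ to a set $\mathcal M\circ\mathcal N$ of interpretations. We write $\mathcal K\circ\mathcal N$ if $\mathcal M=\mathrm{Mod}(\mathcal K)$, and $\mathcal I\circ\mathcal N$ if $\mathcal M=\{\mathcal I\}$. The language $\mathcal L$ is *closed* under $\circ$ if for all $\mathcal K,\mathcal N\in\mathcal L$ some $\mathcal K'\in\mathcal L$ has $\mathrm{Mod}(\mathcal K')=\mathcal K\circ\mathcal N$. A closed extension of a DL is *least* if each of its KBs is definable in every closed extension of that DL.

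### 3.2. Postulates for Update

We call $\circ$ an *update operator* if it satisfies the following postulates.

> **Success.** $\mathcal M\circ\mathcal N\subseteq\mathrm{Mod}(\mathcal N)$.
>
> **Stability.** If $\mathcal M\subseteq\mathrm{Mod}(\mathcal N)$, then $\mathcal M\circ\mathcal N=\mathcal M$.
>
> **Consistency.** If $\mathcal N$ has a model nearest to some $\mathcal I\in\mathcal M$, then $\mathcal M\circ\mathcal N\neq\emptyset$.
>
> **Inertia.** Every member of $\mathcal M\circ\mathcal N$ agrees with some member of $\mathcal M$ on all names outside $\mathrm{sig}(\mathcal N)$.
>
> **Locality.** $\mathcal M\circ\mathcal N=\bigcup_{\mathcal I\in\mathcal M}\mathcal I\circ\mathcal N$.

An update operator need not come from a distance, be computable, or treat names symmetrically. It may depend on the syntax of $\mathcal N$.

**Proposition 3.1.** *The semantics $\mathbb L^a_\subseteq$, $\mathbb L^s_\subseteq$, and $\mathbb L^s_\#$ are update operators. The semantics $\mathbb L^a_\#$ satisfies the four postulates other than inertia. It satisfies inertia when every member of $\mathcal M$ is at finite distance from a model of $\mathcal N$.*

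*Proof.* Success, stability, and locality are immediate. Suppose that a model of $\mathcal N$ differs from $\mathcal I$ outside $\mathrm{sig}(\mathcal N)$. Undoing these differences gives a strictly closer model, except possibly under $\mathbb L^a_\#$ at infinite distance. This gives inertia. Consistency holds for $\mathbb L^a_\subseteq$ by definition, for $\mathbb L^s_\subseteq$ because $\mathrm{sig}(\mathcal N)$ is finite, and for the other two because cardinals are well-ordered. ∎

### 3.3. Connection to Earlier Postulates

Success and stability correspond to (U1) and (U2) of Katsuno and Mendelzon [3], and to E2 and E3 of [1]. Locality is the model-level form of the disjunction rule (U8). Consistency weakens (U3), because over an infinite domain a satisfiable KB may have no nearest model. Inertia is the requirement, familiar from Winslett's standard semantics [4], that an update leaves alone what it does not mention.

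## 4. Closure under Arbitrary Update Operators

**Theorem 4.1.** *Let $\mathcal L$ be a language that is closed under some update operator.*

1. *If $\mathcal L$ extends DL-Lite$_{\mathcal R}$ or $\mathcal{ELH}_\bot$, then every SO sentence is definable in $\mathcal L$.*
2. *If $\mathcal L$ extends DL-Lite$_{\mathcal{FR}}$, then every SO sentence that forces its role names to be functional is definable in $\mathcal L$.*

The postulates do not say how the operator repairs an interpretation that violates $\mathcal N$. We can nevertheless keep a copy of the interpretation and ask whether anything has changed, which amounts to negating $\mathcal N$. That question is a disjunction, and DL-Lite cannot ask it. So we first have to extract disjunction from the operator, whatever choices it makes.

In the lemmas of this section, $\mathcal L$ extends DL-Lite$_{core}$ and is closed under an update operator.

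### 4.1. Forgetting and Retractions

**Lemma 4.2.** *If $\varphi$ is definable, then so is $\exists S\,\varphi$.*

*Proof.* Let $\mathcal K$ define $\varphi$ with scratch names $\tau\not\ni S$, and let $\mathcal N=\mathrm{Emp}(\{S\})$. Emptying $S$ in an interpretation $\mathcal I$ gives a nearest model of $\mathcal N$, and no other model of $\mathcal N$ agrees with $\mathcal I$ outside $S$. By success, inertia, and consistency, this model is the only member of $\mathcal I\circ\mathcal N$. By locality, $\mathcal K\circ\mathcal N=(\exists S\,\varphi)\wedge\mathrm{Emp}(\tau\cup\{S\})$. ∎

A condition is *reachable* if it has a nearest member to every interpretation. A *retraction* onto $\varphi(\bar S)$ is a condition $\rho(\bar S,\bar S')$, where $\bar S'$ is a disjoint copy of $\bar S$, such that:

- (R1) for every value of $\bar S$, some value of $\bar S'$ satisfies $\rho$;
- (R2) $\rho$ implies $\varphi(\bar S')$;
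- (R3) $\rho\wedge\varphi(\bar S)$ implies $\bar S=\bar S'$.

**Lemma 4.3.** *Let $\varphi(\bar S)$ be definable and reachable. If $\bar S$ contains role names, assume that $\mathcal L$ has role inclusions. Then some retraction onto $\varphi$ is definable.*

*Proof.* Let $\mathcal N$ define $\varphi(\bar S')$ with scratch names $\tau$ outside $\bar S'$. By renaming, we may take $\bar S$ outside $\mathrm{sig}(\mathcal N)\cup\tau$. Let $\mathcal K$ consist of $\bar S\equiv\bar S'$ and $\mathrm{Emp}(\tau)$. Let $\rho$ hold for those values of $(\bar S,\bar S')$ that occur in a member of $\mathcal K\circ\mathcal N$. It is definable by closure and Lemma 4.2, and it satisfies (R2) by success.

Let $\mathcal I\models\mathcal K$ and $\mathcal J\in\mathcal I\circ\mathcal N$. Inertia gives $\bar S^{\mathcal J}=\bar S^{\mathcal I}=\bar S'^{\mathcal I}$. If this tuple satisfies $\varphi$, then $\mathcal I\models\mathcal N$, and $\mathcal J=\mathcal I$ by stability. With locality this gives (R3).

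Every value of $\bar S$ occurs in some $\mathcal I\models\mathcal K$. A member of $\varphi(\bar S')$ nearest to $\mathcal I$ differs from $\mathcal I$ only on $\bar S'$, so it is a nearest model of $\mathcal N$. Hence $\mathcal I\circ\mathcal N\neq\emptyset$, which gives (R1). ∎

### 4.2. Boolean Connectives

**Example 4.4.** Let $\mathcal K$ consist of $\mathsf{Student}\equiv\mathsf{Student}'$ and $\mathsf{Tutor}\equiv\mathsf{Tutor}'$, and let $\mathcal N=\{\mathsf{Student}'\sqsubseteq\neg\mathsf{Tutor}'\}$. A model in which Ann belongs to all four concepts must lose one of its two primed facts about her. Say that some outcome loses $\mathsf{Student}'(\mathsf{ann})$. Now expand $\mathcal K\cup\{\mathsf{Student}(\mathsf{ann})\}$ with $\mathcal N$. Models without tutors are left alone, so every outcome contains $\mathsf{Student}'(\mathsf{ann})$ or has a nonempty $\mathsf{Tutor}$. Neither alternative holds in all outcomes.

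To turn this effect into exact definitions, write $[B]$ for "$B$ is nonempty". A concept name used in this way is a *flag*. The condition $\neg[X]$ is $\mathrm{Emp}(\{X\})$. By Lemma 4.2, the following conditions are definable as well, where $U$ is a fresh role name:
$$\begin{aligned}[B]&\iff\exists U\,\big((\mathrm{dom}\,U)(c)\wedge\mathrm{ran}\,U\sqsubseteq B\big),\\ [B_1]\to[B_2]&\iff\exists U\,\big(B_1\sqsubseteq\mathrm{dom}\,U\wedge\mathrm{ran}\,U\sqsubseteq B_2\big).\end{aligned}\tag{1}$$

**Lemma 4.5.** *For every $r\subseteq\{0,1\}^n$, the condition $r([X_1],\dots,[X_n])$ is definable.*

*Proof.* Call $r$ *realised* if this condition is definable. We have already shown the following.

(A) The relations $x$, $\neg x$, and $x\to y$ are realised. Realised relations are closed under conjunction, renaming of variables, and existential quantification.

For $r\neq\emptyset$, the condition $r([\bar X])$ is reachable. Indeed, pick a tuple of $r$ at least Hamming distance from the current flag values. Empty each flag that has to become $0$, and put one element into each flag that has to become $1$. A strictly smaller change alters a proper subset of these flag values, so it does not lead into $r$.

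If $r$ is also realised, Lemma 4.3 gives a definable retraction $\rho(\bar X,\bar X')$. Link each name of $\rho$ to a new flag by $\leftrightarrow$, and forget the names of $\rho$. This proves:

(B) For every nonempty realised $r$ there is a realised $\hat r(\bar x,\bar u)$ that relates every $\bar x$ to at least one $\bar u$, relates it only to members of $r$, and relates each $\bar x\in r$ only to itself.

We show that (A) and (B) force every relation to be realised. Take $r(x,y)=(x\to y)$.

- If $\hat r(1,0,u,1)$ holds for some $u$, then $\exists u\,\hat r(x,y,u,1)$ is $x\vee y$.
- Otherwise $\hat r(1,0,0,0)$ holds, and $\exists v\,\hat r(x,y,0,v)$ is $\neg x\vee\neg y$.

Properties (A) and (B), and the desired conclusion, are invariant under exchanging $0$ and $1$. So we may assume that $s(x,y)=\neg x\vee\neg y$ is realised. Then $\hat s(1,1,u,v)$ holds for some pair with $u=0$ or $v=0$. By symmetry, assume $u=0$. Put
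$$t(x,y,z)=\exists u\,\exists v\,\big(\hat s(x,y,u,v)\wedge(u\to z)\big).$$
For $(x,y)=(1,0)$ the value $u=1$ is forced. For the other three pairs, $u=0$ is possible. Thus $t$ is $\neg x\vee y\vee z$, and $t(1,y,z)\wedge s(y,z)$ says that $z=\neg y$. Hence all clauses with at most three literals are realised. Every Boolean relation is an existentially quantified conjunction of such clauses. ∎

### 4.3. Negation and Second-Order Logic

Call $\varphi$ *switchable* if $[G]\to\varphi$ is definable for a fresh flag $G$.

**Lemma 4.6.** *Switchable conditions are definable, and they are closed under $\wedge$, $\vee$, and $\exists S$. The conditions $[B]$ and $B_1\not\sqsubseteq B_2$ are switchable. If $\mathcal L$ has role inclusions, then so is the condition $\mathrm{edge}_P(X,Y)$, which says that $P\cap(X\times Y)\neq\emptyset$.*

*Proof.* We have $\varphi\iff\exists G\,([G]\wedge([G]\to\varphi))$. The premise $[G]$ commutes with $\wedge$ and $\exists S$. For disjunction, use Lemma 4.5 and
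$$\exists G_1\exists G_2\,\big(([G]\to[G_1]\vee[G_2])\wedge([G_1]\to\varphi_1)\wedge([G_2]\to\varphi_2)\big).$$
The condition $[B]$ is switchable by (1). For the last two conditions use, respectively,
$$\exists Z\,\big(Z\sqsubseteq B_1\wedge Z\sqsubseteq\neg B_2\wedge([G]\to[Z])\big),$$
$$\exists U\,\big(U\sqsubseteq P\wedge\mathrm{dom}\,U\sqsubseteq X\wedge\mathrm{ran}\,U\sqsubseteq Y\wedge([G]\to[\mathrm{dom}\,U])\big).\qquad∎$$

**Lemma 4.7.** *Suppose that $\mathcal L$ has role inclusions and that $P\not\sqsubseteq Q$ is switchable for role names $P,Q$. Then switchable conditions are closed under negation.*

*Proof.* Let $\varphi$ be switchable, and let $\psi(\bar S)$ be $[H]\to\varphi$ for a fresh flag $H$. Then $\psi$ is definable. It is reachable: if it fails, emptying $H$ makes it true, and no smaller change does. Let $\rho$ be a definable retraction onto $\psi$. By (R1)–(R3),
$$[G]\to\neg\psi\iff\exists\bar S'\,\big(\rho(\bar S,\bar S')\wedge([G]\to\bar S\neq\bar S')\big).$$
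The condition $\bar S\neq\bar S'$ is a disjunction of non-inclusions, so it is switchable. Hence $\neg\psi$ is switchable, and so is $\exists H\,\neg\psi$, which is $\neg\varphi$. ∎

**Lemma 4.8.** *Suppose that switchable conditions are closed under negation. Then $B_1\sqsubseteq B_2$, $B_1\sqsubseteq\neg B_2$, $B(a)$, and "$X$ is a singleton" are switchable. If $\mathrm{edge}_P$ is switchable too, then so is every SO sentence.*

*Proof.* The first condition is the negation of $B_1\not\sqsubseteq B_2$. The second says that no nonempty $Z$ lies in both $B_1$ and $B_2$. Further,
$$[G]\to B(a)\iff\exists Y\,\big(Y(a)\wedge([G]\to Y\sqsubseteq B)\big).$$
A set is a singleton iff it is nonempty and is contained in each of its nonempty subsets.

Now take an SO sentence in the form given by Lemma 2.1, with constants occurring only in atoms $x=a$. Represent individual variables by singleton concept names, and second-order variables by names. The atoms $A(x)$, $x=y$, $x=a$, and $P(x,y)$ become $X\sqsubseteq A$, $X\sqsubseteq Y$, $X(a)$, and $\mathrm{edge}_P(X,Y)$. The claim follows by induction on formulas. ∎

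We shall twice repeat these arguments with some names *restricted* to extensions of a given kind. Quantifiers then range over such extensions only. A condition then counts as definable if its conjunction with the restrictions on its free names is definable.

*Proof of Theorem 4.1.* In DL-Lite$_{\mathcal R}$, the condition $[G]\to P\not\sqsubseteq Q$ is
$$\exists U\,\big(U\sqsubseteq P\wedge U\sqsubseteq\neg Q\wedge([G]\to[\mathrm{dom}\,U])\big).$$
So Lemmas 4.6–4.8 give the claim.

For $\mathcal{ELH}_\bot$, run the same proof with concept names as the only basic concepts. Emptiness, disjointness of concept names, and copies of names are all available. The remaining definitions are replaced as follows, with the auxiliary names forgotten afterwards.

- For $[X]$ use $\top\sqsubseteq\exists U.X$, and for $[X]\to[Y]$ use $X\sqsubseteq\exists U.Y$.
- For $[G]\to\mathrm{edge}_P(X,Y)$ use $Z\sqsubseteq X\sqcap\exists P.Y$ and $[G]\to[Z]$.
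- For $[G]\to P\not\sqsubseteq Q$ use $Z\sqsubseteq\exists P.Y$, $Z\sqcap\exists Q.Y\sqsubseteq\bot$, and $[G]\to[Z]$.

For DL-Lite$_{\mathcal{FR}}$, restrict all role names to functional relations. Lemma 4.2 applies as it stands. The roles $U$ in (1) and in Lemma 4.6 have functional witnesses whenever they have witnesses. In Lemma 4.3, add the functionality assertions to $\mathcal K$. Nearest members are then needed only for interpretations that obey the restriction. Those exhibited in Lemmas 4.5 and 4.7 change concept names only, so they obey it too.

For functional $P$ and $Q$, we have $P\not\sqsubseteq Q$ iff $\mathrm{dom}\,P\not\sqsubseteq\mathrm{dom}\,Q$ or
$$\exists U\exists V\,\big(U\sqsubseteq P\wedge V\sqsubseteq Q\wedge\mathrm{dom}\,U\equiv\mathrm{dom}\,V\wedge\mathrm{ran}\,U\sqsubseteq\neg\mathrm{ran}\,V\wedge[\mathrm{dom}\,U]\big).$$
This condition is switchable: replace its last conjunct by $[G]\to[\mathrm{dom}\,U]$. So Lemma 4.7 applies. Lemma 4.8 applies because it quantifies only over sets and one-to-one relations. ∎

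**Corollary 4.9.** *Let $\mathcal L$ be as in either part of Theorem 4.1, and let $Z\subseteq\mathbb N$ be definable in second-order arithmetic. There is a fixed KB of $\mathcal L$ such that $Z$ many-one reduces to consistency of ABoxes with that KB. In particular, $\mathcal L$ is undecidable.*

*Proof.* Take the SO sentence saying that $(\Delta,c_0,P)$ is isomorphic to $(\mathbb N,0,\mathrm{succ})$ and that every element of $A$ corresponds to a member of $Z$. It forces $P$ to be one-to-one, so it is definable. For distinct constants $c_i$, it is consistent with $\{P(c_0,c_1),\dots,P(c_{n-1},c_n),A(c_n)\}$ iff $n\in Z$. ∎

The corollary does not assume that results of evolution can be computed. It is enough that they exist in the language.

### 4.4. Each Postulate Is Needed

Let $\mathcal H$ be the language of all expressions $\exists\tau\,\mathcal K$, where $\mathcal K$ is in DL-Lite$_{\mathcal R}$ and the signature is $\mathrm{sig}(\mathcal K)\setminus\tau$. Conjunctions are formed by renaming the quantified names apart. Satisfiability in $\mathcal H$ is satisfiability in DL-Lite$_{\mathcal R}$, which takes polynomial time [2].

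**Proposition 4.10.** *For each of the five postulates, $\mathcal H$ is closed under an operator that satisfies the other four.*

*Proof.* Let $\mathcal M^{\mathcal N}$ be the set of models of $\mathcal N$ that agree with a member of $\mathcal M$ outside $\mathrm{sig}(\mathcal N)$. Use the following operators.

| Postulate dropped | $\mathcal M\circ\mathcal N$ |
|---|---|
| Success | $\mathcal M$ |
| Stability | $\mathcal M^{\mathcal N}$ |
| Consistency | $\mathcal M\cap\mathrm{Mod}(\mathcal N)$ |
| Inertia | $\mathcal M$ if $\mathcal M\subseteq\mathrm{Mod}(\mathcal N)$, and $\mathrm{Mod}(\mathcal N)$ otherwise |
| Locality | $\mathcal M\cap\mathrm{Mod}(\mathcal N)$ if this is nonempty, and $\mathcal M^{\mathcal N}$ otherwise |

In each row the other four postulates follow directly from the definition. The result $\mathcal K\circ\mathcal N$ is always one of $\mathcal K$, $\mathcal N$, $\mathcal K\wedge\mathcal N$, and $\mathcal N\wedge\exists\,\mathrm{sig}(\mathcal N)\,\mathcal K$. All four can be written in $\mathcal H$. ∎

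## 5. Closure under the Local Semantics

For a DL $\mathcal D$, let $\mathsf Q(\mathcal D)$ be the closure of its assertions under $\neg$, $\wedge$, and $\exists S$. Let DL-Lite$^{\#}_{bool}$ be the DL whose KBs are Boolean combinations of statements $P(a,b)$, $C(a)$, and $|C|\geq n$, where $C$ is a Boolean combination of basic concepts.

**Theorem 5.1.**

1. *The least extension of DL-Lite$_{\mathcal R}$ or DL-Lite$_{\mathcal{FR}}$ closed under $\mathbb L^a_\subseteq$, $\mathbb L^s_\subseteq$, or $\mathbb L^s_\#$ is SO. The least extension closed under $\mathbb L^a_\#$ is FO.*
2. *If $\mathcal D$ is DL-Lite$_{core}$ or DL-Lite$_{\mathcal F}$, its least extension closed under $\mathbb L^s_\subseteq$ or $\mathbb L^s_\#$ is $\mathsf Q(\mathcal D)$, which is decidable. For DL-Lite$_{core}$ this language is equivalent to DL-Lite$^{\#}_{bool}$.*
3. *An extension of DL-Lite$_{core}$ closed under $\mathbb L^a_\subseteq$ (respectively, $\mathbb L^a_\#$) defines every SO (respectively, FO) sentence that forces its role names to be one-to-one. It is undecidable.*

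The least languages in items 1 and 2 have all Boolean connectives. So they are also closed under contraction, and they remain least if closure under both operations is required.

| | DL-Lite$_{core}$ | DL-Lite$_{\mathcal F}$ | DL-Lite$_{\mathcal R}$, DL-Lite$_{\mathcal{FR}}$ |
|---|---|---|---|
| $\mathbb L^a_\subseteq$ | none decidable | none decidable | SO |
| $\mathbb L^a_\#$ | none decidable | none decidable | FO |
| $\mathbb L^s_\subseteq$, $\mathbb L^s_\#$ | DL-Lite$^{\#}_{bool}$, decidable | $\mathsf Q$(DL-Lite$_{\mathcal F}$), decidable | SO |

*Table 1: Closed extensions under the local semantics. A named language is the least closed extension.*

### 5.1. Lower Bounds

For the concrete semantics, negation can be obtained without copying roles.

**Lemma 5.2.** *If $\mathcal L$ extends DL-Lite$_{core}$ and is closed under $\mathbb L^a_\subseteq$, $\mathbb L^s_\subseteq$, or $\mathbb L^s_\#$, then switchable conditions are closed under negation.*

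*Proof.* Let $\mathcal N$ define $[H]\to\varphi$ with scratch names $\tau$. Let $\mathcal K=\{H(c)\}\cup\mathrm{Emp}(\tau)$, and let $\mathcal I\models\mathcal K$. If $\mathcal I$ satisfies $\varphi$, then $\mathcal I\circ\mathcal N=\{\mathcal I\}$. Otherwise, emptying $H$ gives a model of $\mathcal N$ at minimal distance, and every other interpretation with empty $H$ is strictly farther away.

So the members of $\mathcal K\circ\mathcal N$ with empty $H$ are exactly the models of $\neg\varphi\wedge\mathrm{Emp}(\tau\cup\{H\})$. Moreover, $\mathcal K\circ\mathcal N$ contains all models of $\varphi\wedge\mathcal K$. It follows that
$$\exists H\,\big((\mathcal K\circ\mathcal N)\wedge([G]\to\neg[H])\big)\iff([G]\to\neg\varphi)\wedge\mathrm{Emp}(\tau).\qquad∎$$

Together with Lemmas 4.6 and 4.8, this gives the lower bound SO in item 1.

**Symbol-based semantics without role inclusions.** To define all of $\mathsf Q(\mathcal D)$, it remains to show that an assertion $\alpha$ of $\mathcal D$ of the form $P(a,b)$, $(\mathsf{funct}\ P)$, or $(\mathsf{funct}\ P^-)$ is switchable. Let $\mathcal K$ define $\alpha\wedge([G]\to X\equiv\mathrm{dom}\,P)$, and let $\mathcal N=\{X\equiv\mathrm{dom}\,P\}$.

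Models of $\mathcal K$ with nonempty $G$ are left unchanged. If $G$ is empty, every relation $P^*$ occurs as an outcome. To see this, start with $X=\mathrm{dom}\,P^*$ and with a value of $P$ that satisfies $\alpha$ and has a different domain. Changing $P$ alone to $P^*$ is then minimal. Hence forgetting $X$ in $\mathcal K\circ\mathcal N$ defines $[G]\to\alpha$.

**Winslett's semantics without role inclusions.** Call a name *small* if its extension has at most one member. For concept names this is definable by Lemmas 5.2 and 4.8. Call a pair $(x,y)\in P$ *isolated* if no other pair of $P$ has first component $x$ or second component $y$. Let $\mathrm{iso}_P(X,Y)$ say that $X\times Y$ contains an isolated pair of $P$. We show that it is switchable.

Let $\mathcal K$ say that $X'$ and $Y'$ are small, that each of them is nonempty iff $G$ is, and that
$$X'\sqsubseteq X,\quad Y'\sqsubseteq Y,\quad X'\sqsubseteq\neg\mathrm{dom}\,P,\quad Y'\sqsubseteq\neg\mathrm{ran}\,P.$$
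Expand it with $\mathcal N=\{X'\sqsubseteq\mathrm{dom}\,P\}$. If $G$ is empty, nothing changes. Otherwise $X'=\{x\}$ and $Y'=\{y\}$, and the outcomes arise by deleting $X'(x)$ or by adding one atom $P(x,z)$. Conjoining $Y'\sqsubseteq\mathrm{ran}\,P$ keeps exactly the outcome that adds $P(x,y)$, and there $(x,y)$ is isolated. Every isolated pair in $X\times Y$ arises in this way. So forgetting $X'$ and $Y'$ defines $[G]\to\mathrm{iso}_P(X,Y)$.

A relation is one-to-one iff every element of its domain is the first component of an isolated pair. This condition is therefore switchable. On one-to-one relations, $\mathrm{iso}_P$ agrees with $\mathrm{edge}_P$. The translation of Lemma 4.8 now gives the SO claim of item 3. Undecidability follows as in Corollary 4.9, whose sentence has a one-to-one role.

**Forbus's semantics.** Here the proof of Lemma 4.2 is valid whenever $S$ is finite in all members of $\varphi$.

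Smallness is definable. Indeed, $\mathrm{Emp}(\{U\})\circ\{(\mathrm{dom}\,U)(c)\}$ says that $U=\{(c,x)\}$ for some $x$. Conjoining $X\sqsubseteq\mathrm{ran}\,U$ and forgetting $U$ says that $X$ is small. A role name is small iff its domain and range lie in small concepts.

Now restrict all flags, all quantified names, and all names that represent individual variables to small extensions. In each expansion, let $\mathcal K$ include these restrictions and the emptiness of all scratch names involved. The earlier arguments carry over, as follows.

- The quantified names in (1), in Lemma 4.6, and in the first paragraph of the proof of Lemma 4.8 have small witnesses. Implications $[B_1]\to[B_2]$ are used only when $B_1$ is a flag.
- Lemma 4.5 uses retractions only onto nonempty conditions on flags. Since flags are small, all distances to $\mathcal N$ in Lemma 4.3 are finite. So an outcome differs from its origin only on $\bar S'$, and $\mathcal K\circ\mathcal N$ defines $\rho$ without further forgetting.
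- In Lemma 5.2 we have $H=\{c\}$. Emptying $H$ changes one atom, so the proof applies.
- In the construction of $\mathrm{iso}_P$, every outcome changes at most one atom, so the outcomes are the same as before.

Hence the translation of Lemma 4.8 works for all FO sentences, since it then quantifies only over small names. With $\mathrm{edge}_P$ we obtain the lower bound FO in item 1. With $\mathrm{iso}_P$ we obtain the FO claim of item 3.

For undecidability, recall that there is a fixed finite set of Wang tiles for which it is undecidable whether a given finite pattern extends to a tiling of the plane [13]. Take the FO sentence saying that $P_h$ and $P_v$ are commuting bijections, that each element carries exactly one tile, and that neighbouring tiles match. Describe a rectangle containing the pattern by an ABox. A tiling gives a model, after identifying $\mathbb Z^2$ with $\Delta$. Conversely, a model gives a tiling: place at $(i,j)$ the tile of $P_h^iP_v^j(a)$, where $a$ is the constant for the origin.

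### 5.2. Upper Bounds

**Winslett's semantics.** Let $\bar S$ list the names of the SO sentences $\mathcal K$ and $\mathcal N$. Then $\mathcal K\circ\mathcal N$ is expressed by the SO sentence
$$\mathcal N(\bar S)\wedge\exists\bar S'\,\Big(\mathcal K(\bar S')\wedge\neg\exists\bar S''\,\big(\mathcal N(\bar S'')\wedge\bar S'\ominus\bar S''\subsetneq\bar S'\ominus\bar S\big)\Big).$$

**Symbol-based semantics.** Let $V,W$ range over the subsets of $\mathrm{sig}(\mathcal N)$. Let $W\prec V$ mean $W\subsetneq V$ or $|W|<|V|$, according to the semantics. An interpretation satisfies $\exists W\,\mathcal N$ iff changes to $W$ suffice to reach $\mathcal N$. Therefore
$$\mathcal K\circ\mathcal N=\mathcal N\wedge\bigvee_V\exists V\,\Big(\mathcal K\wedge\bigwedge_{W\prec V}\neg\exists W\,\mathcal N\Big).$$
So SO and every $\mathsf Q(\mathcal D)$ are closed.

**Forbus's semantics.** For an FO sentence $\varphi$, let $\varphi_{\leq d}$ say that some model of $\varphi$ is at distance at most $d$, and let $\varphi_{\leq-1}$ be false. This is first-order. To flip one atom of $S$, quantify existentially over $\bar z$ and replace each $S(\bar x)$ by $S(\bar x)\leftrightarrow\bar x\neq\bar z$.

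If some model of $\mathcal K$ satisfies no $\mathcal N_{\leq d}$, then all models of $\mathcal N$ are equally far from it, and $\mathcal K\circ\mathcal N=\mathrm{Mod}(\mathcal N)$.

Otherwise, consider the theory that contains $\mathcal K$, all sentences $\neg\mathcal N_{\leq d}$, the axioms of an infinite set, and the distinctness of the finitely many constants involved. A countable model of it could be copied onto $\Delta$, so it has none. By the Löwenheim–Skolem and compactness theorems, there is a single $d$ such that every model of $\mathcal K$ satisfies $\mathcal N_{\leq d}$. Then
$$\mathcal K\circ\mathcal N=\mathcal N\wedge\bigvee_{i=0}^{d}\big(\mathcal K\wedge\neg\mathcal N_{\leq i-1}\big)_{\leq i}.$$
So FO is closed. This argument does not provide an algorithm for computing the result.

### 5.3. The Decidable Cases

We use two classical results.

- The first-order theory of the power set of a countably infinite set, with inclusion and equicardinality, is decidable [14].
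- A monadic second-order sentence whose vocabulary consists of unary predicates and constants is equivalent to a Boolean combination of statements $|C|\geq n$, $C(a)$, and $a=b$, where $C$ is a Boolean combination of the predicates [15].

Fix a sentence of $\mathsf Q$(DL-Lite$_{\mathcal F}$), and let $\Gamma$ be its set of constants. The *profile* of a relation $P$ is the tuple $(D,R,E,f,g)$, where $D=\mathrm{dom}\,P$, $R=\mathrm{ran}\,P$, $E=P\cap\Gamma^2$, and the bits $f,g$ record whether $P$ and $P^-$ are functional. The truth of each assertion depends only on concept names and profiles.

**Lemma 5.3.** *A tuple $(D,R,E,f,g)$ is a profile iff $D$ and $R$ are both empty or both nonempty, and there is $P_0\subseteq D\times R$ with at most $|\Gamma|^2+2|\Gamma|+4$ pairs such that:*

1. *$P_0\cap\Gamma^2=E$, and $P_0$ has the functionality bits $f,g$;*
2. *$D_1=D\setminus\mathrm{dom}\,P_0$ and $R_1=R\setminus\mathrm{ran}\,P_0$ are disjoint from $\Gamma$;*
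3. *$f$ implies $|D_1|\geq|R_1|$, and $g$ implies $|R_1|\geq|D_1|$.*

*Proof.* Given $P$, let $P_0$ consist of $E$, one pair leaving each element of $\Gamma\cap D$, one pair entering each element of $\Gamma\cap R$, and two pairs witnessing each failure of functionality. If $P$ is functional, the elements of $R_1$ have distinct predecessors, and these lie in $D_1$. The case of $g$ is symmetric.

Conversely, assume by symmetry that $|D_1|\geq|R_1|$. Add to $P_0$ a bijection from a subset of $D_1$ onto $R_1$, using all of $D_1$ if the two cardinalities are equal. If elements of $D_1$ remain, then $g$ is false, and we link each of them to one element of $R$. Each element of $D_1$ receives exactly one new pair, and there are no other new pairs. So no new pair lies in $\Gamma^2$, and the resulting relation has the required profile. ∎

Now replace each role name by the components of its profile. Constrain these by Lemma 5.3, describing $P_0$ with a bounded number of singleton variables. The components $E,f,g$ have finitely many values and are handled by case distinction. Treating the constants as distinct singletons reduces satisfiability to the first of the two classical results. An ABox is just another conjunct, so $\mathsf Q$(DL-Lite$_{\mathcal F}$) and its sublanguage $\mathsf Q$(DL-Lite$_{core}$) are decidable.

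For DL-Lite$_{core}$, drop $f$, $g$, and the clauses about them. No comparison of cardinalities remains, so the second classical result yields an equivalent KB of DL-Lite$^{\#}_{bool}$. Conversely, every such KB can be written in $\mathsf Q$(DL-Lite$_{core}$) by quantifying over singletons. This completes the proof of Theorem 5.1. ∎

## 6. Closure under the Global Semantics

**Theorem 6.1.** *There is a decidable extension of DL-Lite$_{\mathcal{FR}}$ that is closed under $\mathbb G^s_\subseteq$, $\mathbb G^s_\#$, and $\mathbb G^a_\#$. In contrast, an extension of DL-Lite$_{\mathcal{FR}}$ closed under $\mathbb G^a_\subseteq$ defines every SO sentence that forces its role names to be functional, and so it is undecidable.*

*Proof.* For the first claim, take the sentences $\exists\tau\,\varphi$ with $\varphi$ in two-variable logic with counting, whose satisfiability problem is decidable [16]. To test satisfiability over $\Delta$, add an infinity axiom and the distinctness of the constants. This language is closed under $\wedge$, $\vee$, and $\exists S$.

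We may assume that $\mathcal K$ and $\mathcal N$ are satisfiable, as otherwise the result is empty. Under the symbol-based semantics, $\mathcal K\circ\mathcal N$ is the disjunction of $\mathcal N\wedge\exists V\,\mathcal K$ over the $\prec$-minimal $V\subseteq\mathrm{sig}(\mathcal N)$ for which this sentence is satisfiable. Under $\mathbb G^a_\#$, the result is $\mathcal N$ if the least distance is infinite, and $\mathcal N\wedge\mathcal K_{\leq d}$ if it is a number $d$. The condition $\mathcal K_{\leq d}$ is in the language: iterate $d$ times the step of quantifying over a copy of the signature that differs in at most one atom.

For the second claim, write $*$ for $\mathbb G^a_\subseteq$ and $\circ$ for $\mathbb L^a_\subseteq$.

*Step 1: the condition $A=\Delta$ is definable.* Let
$$\begin{aligned}\mathcal K&=\{(\mathrm{dom}\,P)(c),\ \mathrm{ran}\,P\sqsubseteq\mathrm{dom}\,P,\ \mathrm{dom}\,P\equiv A,\ A\sqsubseteq X\},\\ \mathcal N&=\mathrm{Emp}(\{P\})\cup\{(\mathrm{dom}\,U)(c),\ \mathrm{ran}\,U\sqsubseteq\neg X\}.\end{aligned}$$
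Consider a minimal pair $(\mathcal I,\mathcal J)$ with $U(c,c)\in\mathcal J$. Its difference contains $X(c)$ and all $P$-atoms of $\mathcal I$.

For $v\in\Delta$, let $\mathcal I_v$ have the same $P$ and $A$ as $\mathcal I$, with $X=A$ and $U=\{(c,v)\}$. Let $\mathcal J_v$ arise from $\mathcal I_v$ by deleting all $P$-atoms and, if present, $X(v)$. Then $\mathcal I_v\models\mathcal K$ and $\mathcal J_v\models\mathcal N$. If $v\notin A^{\mathcal I}$, this pair has a strictly smaller difference. Hence $A^{\mathcal I}=\Delta$. Taking $v=c$ shows that $\mathcal I\ominus\mathcal J$ contains no further atoms. So in $\mathcal J$ we have $A=\Delta$, $X=\Delta\setminus\{c\}$, and $P=\emptyset$.

Such a minimal pair exists with $U=\{(c,c)\}$. Take $(\mathcal I_c,\mathcal J_c)$ where $P$ is a simple path from $c$ through all of $\Delta$. No proper subset of this path satisfies the first two assertions of $\mathcal K$. So a pair whose difference is contained in this one starts from the same path, has $X=\Delta$, and must delete an $X$-atom as well.

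Now conjoin $U(c,c)$ to $\mathcal K*\mathcal N$, and expand with $\mathrm{Emp}(\{X,U\})$. The least difference consists of $U(c,c)$ and the atoms $X(v)$ with $v\neq c$. The result is $A=\Delta\wedge\mathrm{Emp}(\{P,X,U\})$.

*Step 2: simulating Winslett's semantics.* Let the models of $\mathcal K$ and $\mathcal N$ depend only on a finite set $\sigma$ of names, and let $\mathcal K$ force all role names in $\sigma$ to be functional. We show that $\mathcal K\circ\mathcal N$ is definable.

For each $S\in\sigma$, take a fresh copy $S_1$ and a fresh concept name $S_2$. Let $B_S$ be $S$ for a concept name and $\mathrm{dom}\,S$ for a role name. Obtain $\mathcal K'$ by adding $S_1\equiv S$ and $S_2\equiv B_S$ to $\mathcal K$. Obtain $\mathcal N'$ by adding $S_1=\emptyset$ and $S_2=\Delta$ to $\mathcal N$. In both, declare the scratch names from Step 1 empty.

The difference of a pair $(\mathcal I,\mathcal J)$ now records $S^{\mathcal I}$ and the complement of $B_S^{\mathcal I}$. If it contains the difference of $(\mathcal I',\mathcal J')$, then $S^{\mathcal I'}\subseteq S^{\mathcal I}$ and $B_S^{\mathcal I'}\supseteq B_S^{\mathcal I}$. With functionality this gives $S^{\mathcal I'}=S^{\mathcal I}$. So pairs compete only if they start from the same values of $\sigma$.

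Hence $\mathcal K'*\mathcal N'$ is $\mathcal K\circ\mathcal N$ with every $S_2$ equal to $\Delta$ and all other new names empty. A further expansion with the emptiness of all $S_2$ deletes exactly the $S_2$-atoms. This defines $\mathcal K\circ\mathcal N$.

*Step 3.* Apply the proof of Theorem 4.1(2) to Winslett's operator. It uses closure only in Lemmas 4.2 and 4.3, and there it suffices that $\mathcal K\circ\mathcal N$ is definable. In both lemmas $\mathcal K$ forces every role name involved to be functional or empty, so Step 2 applies. Undecidability follows as in Corollary 4.9. ∎

## 7. Related Work

### 7.1. Evolution of Propositional and Relational KBs

Creignou, Ktari, and Papini [20] adapt update operators to fragments such as Horn logic and examine which postulates survive. Herzig and Rifi [19] argue against stability and in favour of updates based on forgetting. Theorem 4.1 and the second row of Proposition 4.10 give a computational reason for that position. Eiter and Gottlob [18] study the complexity of nested and iterated change in propositional logic.

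The closest result on expressive power that we know is due to Grahne, Mendelzon, and Revesz [21]. Their transformation language inserts arbitrary first-order sentences into finite databases under one fixed update semantics, and its power lies between existential and full second-order logic. In our setting the operator is arbitrary, and the first-order connectives and quantifiers have to be derived from it.

### 7.2. Evolution of Description Logic KBs

The eight semantics, the notion of closure, and the question we answer come from [1]. Earlier positive results concern the instance level. Liu et al. [10] show that DLs with nominals and the @ constructor express updates by atomic facts in the absence of a TBox. De Giacomo et al. [8] and Kharlamov et al. [9] study instance-level evolution of DL-Lite and its approximation, and [9] identifies a fragment in which it is expressible. These works restrict the new knowledge to facts, so they do not conflict with Theorem 4.1. Guimarães, Ozaki, and Ribeiro [22] ask when a set of models has a closest finitely representable approximation.

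Undecidability is known for particular forms of minimisation, for example for actions with minimal change in $\mathcal{ALCQI}$ [25] and for minimal models in $\mathcal{EL}$ [24]. Those results fix one semantics and one logic, and they do not describe closed languages.

### 7.3. Forgetting and Definability

The reading of forgetting as second-order quantification is due to Lin and Reiter [11]. It makes the comparison of DL ontologies undecidable in many cases [23], but by itself it leaves satisfiability unchanged, as the language $\mathcal H$ shows. Lemma 4.5 works with definability by conjunction and existential quantification, in the manner of Schaefer [12]. Step 2 of Theorem 6.1 adapts the device by which de Kleer and Konolige [17] fix a predicate in circumscription, namely minimising it together with its complement.

## 8. Conclusions and Future Work

The failure of closure found in [1] cannot be repaired by adding disjunction, or by choosing a better distance within the five postulates. Every closed extension of DL-Lite$_{\mathcal R}$ under such an operator defines all of SO. For the four local semantics and DL-Lite with role inclusions, the least closed languages are exactly SO and FO.

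Decidable closed languages do exist if one postulate is given up, if one of three global semantics is used, or if role inclusions are excluded and distances count symbols. In the last case, DL-Lite$^{\#}_{bool}$ is a minimal closed DL of the kind asked for in [1].

Several questions remain open. In four cells of Table 1 we have proved undecidability but have not identified the least closed language. We have not identified least languages for the global semantics either. Finally, our lower bounds use closure under expansion, and we do not know whether an analogue of Theorem 4.1 holds for contraction alone.
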